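# Is the Fourier Head a Low-Pass Filter? Exact Worst-Case Aliasing and Universal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier head models a distribution by a nonnegative trigonometric polynomial with $N$ frequencies. It is meant to keep low-frequency signal and discard high-frequency noise. We ask whether cross-entropy training really keeps the low frequencies. In the worst case it does not, and more frequencies do not help. For a statistic of degree $k$ and every $N\ge 2k-1$, the largest bias of the optimal head is exactly the norm of a Hankel matrix that does not depend on $N$. The distortions that survive as $N\to\infty$ are described exactly by the Hardy space $H^1$, and they can displace up to half of the probability mass. However, independent samples from a fixed distribution do not sustain these distortions. The head is weakly consistent for every distribution, however quickly $N$ grows with the sample size $n$. For densities of bounded variation, it attains the optimal Wasserstein rate $n^{-1/2}$ for every $N\ge\sqrt n\log n$. The results cover both the binned and the continuous head.

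| Data, multiplied by 18 | Optimal output, multiplied by 18 | Lowest frequency |
|---|---|---|
| $1+\frac14\cos\theta+\frac12\cos8\theta+\frac12\cos9\theta$ | $1+\frac12\cos8\theta$ | erased |
| $1+\frac38\cos8\theta+\frac12\cos9\theta$ | $1-\frac14\cos\theta+\frac12\cos8\theta$ | invented |

**Table 1.** Unique cross-entropy optima for a head with 8 frequencies and 18 bins, located at $\theta=2\pi j/18$. In both rows the head is able to output the Fourier truncation of the data, but that output has a larger loss.

## 1 Introduction

Gillman et al. (2025) introduced the Fourier head for tokens that have a continuous structure, such as quantized numbers. Their case for the layer is that a head with finitely many frequencies will model the low-frequency part of the data. Their scaling law accordingly studies the Fourier truncation of the target as a stand-in for the learned density.

Training, however, produces a minimizer of cross-entropy. This is a nonlinear function of the data, and it need not match any Fourier coefficient. A forecaster depends on the low coefficients because they determine where the mass lies at coarse scales. Does the trained head get them right?

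**The trained head can alias frequencies near $N$ into an error of constant size at frequency 1, but independent sampling from a fixed distribution suppresses this error.** We make this precise in three steps.

**Contribution #1:** We compute the exact worst-case error of every low-frequency statistic (Theorem 3.1).

**Contribution #2:** We determine all pairs of distributions that arise as the joint limit of the data and the trained head (Theorem 3.2).

**Contribution #3:** We prove consistency for every distribution and an optimal Wasserstein rate, with no upper bound on $N$ in terms of the sample size (Theorem 3.3).

## 2 The Trained Head

### 2.1 The Trained Head: Motivation

Suppose the data equal a model density $p$ multiplied by a ripple $1+\rho\cos(N+1)\theta$. The ripple integrates every model density to 1, and we will see that this makes $p$ optimal. If $p$ contains frequency $N$, the product contains frequency $(N+1)-N=1$, which the head fails to report. This effect occurs even without bins, so the Nyquist condition $N<m/2$ on the number $m$ of bins does not prevent it.

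### 2.2 The Trained Head: Definition

We rescale $[-1,1]$ to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $\lambda$. A density $p$ is identified with the measure $p\lambda$. For a measure $\nu$, we write $\hat\nu(k)=\int e^{-ik\theta}d\nu$ and $\|\nu\|=|\nu|(\mathbb T)$, and $\nu^\tau$ denotes its rotation by $\tau$. The Wasserstein distance $W_1(q,p)$ is the supremum of $\int g\,d(q-p)$ over 1-Lipschitz $g$. The letters $C$ and $c$ denote positive absolute constants.

The head has the densities
$$\mathcal F_N=\Big\{|A(e^{i\theta})|^2:\ A(z)=\sum_{j=0}^Na_jz^j,\ \sum_j|a_j|^2=1\Big\}.$$
By the Fejér–Riesz theorem, these are all the nonnegative trigonometric polynomials of degree at most $N$ with mean 1.

**Definition 2.1 (Fit).** An *$N$-fit* of a probability measure $q$ is a maximizer of $\int\log p\,dq$ over $p\in\mathcal F_N$.

Fits exist by compactness and upper semicontinuity.

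After a rotation, the $m$ bin centers are the points $2\pi j/m$. Let $\lambda_m$ be the uniform measure on them. For $N<m$, the head assigns probability $p(2\pi j/m)/m$ to bin $j$, so its cross-entropy on binned data $q$ is $\log m-\int\log p\,dq$. Thus the optimal binned heads are exactly the fits. We write $m=\infty$ for the continuous head trained by maximum likelihood.

### 2.3 The Trained Head: Considerations on Scope

**Optimization:** Like the scaling law of Gillman et al., our results concern the output for one fixed input. We study global optima, and we do not model the backbone or the optimizer.

**Regularization:** As written, their penalty acts on the Fourier coefficients before normalization. Rescaling $A$ makes it arbitrarily small without changing the output. The outputs along any minimizing sequence of the penalized loss therefore accumulate only at fits.

## 3 Theoretical Analysis of the Trained Head

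### 3.1 The Worst Case, at Every Number of Frequencies

For a real trigonometric polynomial $g$ of degree $k\ge1$, define the Hankel matrix
$$\Gamma_g=\big(\hat g(-j-l-1)\big)_{0\le j,l<k}.$$

**Theorem 3.1 (Exact worst-case error).** *For every $N\ge2k-1$,*
$$\sup\Big|\int g\,d(q-p)\Big|=\|\Gamma_g\|_{\rm op},$$
*where the supremum is over probability measures $q$ and their $N$-fits $p$. In particular,*
$$\sup|\hat q(k)-\hat p(k)|=\tfrac12 .$$
*The supremum is approached by smooth densities with unique fits. For any multiple $m\ge 2N+2$ of $N+1$, it is also approached by distributions on $m$ bins with unique fits.*

For comparison, the Fejér mean of $q$ also belongs to $\mathcal F_N$, and its error at frequency $k$ is at most $k/(N+1)$. The failure is therefore caused by the training objective.

### 3.2 The Distortions That Survive in the Limit

Call $(Q,P)$ a *limit pair* if there are $N_\ell\to\infty$, probability measures $q_\ell$, and $N_\ell$-fits $p_\ell$ of $q_\ell$, such that $q_\ell\to Q$ and $p_\ell\to P$ weakly. Let $H^1_0$ be the space of $G\in L^1(\mathbb T)$ with $\hat G(k)=0$ for all $k\le0$.

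**Theorem 3.2 (All limiting distortions).**

1. **(Characterization.)** *Probability measures $Q,P$ form a limit pair if and only if some $G\in H_0^1$ satisfies*
$$Q-P=(\operatorname{Re}G)\lambda,\qquad |G|\lambda\le P .$$
2. **(Up to half of the mass can move.)** *In every limit pair, $Q$ and $P$ have the same singular part, and $P\ge Q/2$. For every arc $J$ with $0<\lambda(J)<1$, there are limit pairs with $Q(J)=1$ and $P(J)$ arbitrarily close to $1/2$.*

### 3.3 A Scaling Law for Independent Samples

Let $Q$ be a probability measure, and let $2N\le m\le\infty$. Write $Q_m$ for the law of a draw from $Q$ rounded to its bin center, using half-open bins, with $Q_\infty=Q$. Let $q$ be the empirical measure of $n$ independent draws from $Q_m$. We allow $n=\infty$, meaning $q=Q_m$. Let $p$ be any $N$-fit of $q$ that is a Borel function of the sample. Finally, set
$$\omega_Q(h)=\sup_{|\tau|\le h}\|Q-Q^\tau\|.$$

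**Theorem 3.3 (Sampling suppresses aliasing).**

1. **(Rate.)** *For all $Q$, $n$, $N$ and $m\ge 2N$,*
$$\mathbb E\,W_1(p,Q)\le C\Big(\frac1{\sqrt n}+\frac{\log 2N}{N}+\omega_Q(1/N)\Big).$$
2. **(Universal consistency.)** *For every fixed $Q$, with or without a density, $\mathbb E\,W_1(p,Q)\to0$ along every sequence with $n\to\infty$, $N\to\infty$ and $m\ge2N$.*

No term in part 1 grows with $N$. If $Q$ has a density of variation at most $V$, then $\omega_Q(h)\le Vh$. For $n\ge2$, the error is then at most $C(1+V)n^{-1/2}$ at every $N\ge\sqrt n\log n$. No estimator improves on this order, by the usual two-point test between $1\pm cn^{-1/2}\cos\theta$.

Part 2 does not follow from the convergence $q\to Q$, since Theorem 3.2 shows that this convergence is compatible with a wrong limit. The proof must use independence. Its idea is that a likely distortion would occur for two samples that are almost translates of each other by about $\pi/N$. Such a translation roughly reverses the phase of the frequencies near $N$, and convexity forbids almost equal data sets from having distorted fits in opposite phases.

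**Corollary 3.4 (Two safeguards).**

1. **(Dithering.)** *Before binning, add to each observation independent uniform noise on $[0,N^{-1/2}]$. Then $\sup_Q\mathbb E\,W_1(p,Q)\le C(n^{-1/2}+N^{-1/2})$.*
2. **(A certificate.)** *Every $N$-fit $p$ of every $q$ satisfies, for $1\le k\le N$,*
$$|\hat q(k)-\hat p(k)|^2\le\sum_{j=N-k+1}^N|\hat p(j)|^2 .$$

The proofs are in Appendix A.

## 4 Toy Examples

**The Atari dimensions:** Gillman et al. use $m=18$ actions, and $N=8$ is among their choices. On this grid, multiplication by $\cos9\theta$ exchanges $\cos\theta$ and $\cos8\theta$. In each row of Table 1, the data therefore equal the output multiplied by $1+\frac12\cos9\theta$. Lemma A.2 shows that this output is the unique optimum.

**Any number of bins:** Let $m\ge2N+2$ and $0<\rho<1$. The same lemma shows that
$$q=(1+\cos N\theta)\big(1+\rho\cos(N+1)\theta\big)\lambda_m$$
has the unique fit $p=1+\cos N\theta$. Here $\hat q(1)-\hat p(1)\ge\rho/4$. This includes the dimensions $m=4096$, $N=550$ of their forecasting model.

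## 5 Related Work

**Fourier density models:** The Fourier head builds on De la Fuente et al. (2024). The same family appears in circular statistics (Fernández-Durán, 2004). Agarwal et al. (2015) study a related band-limited estimator on the line. They prove consistency for positive band-limited targets, and suggest a slowly growing cut-off for other targets. Agarwal and Agarwal (2026) study that estimator in higher dimensions.

**Sieves and approximation:** General results on sieve likelihood (Geman and Hwang, 1982; Wong and Shen, 1995) give convergence in stronger metrics, but they assume a density and limit the growth of the model. Theorem 3.3 includes the regime $N\gg n$, and its second part includes singular targets. Catala et al. (2022) prove that Fejér means have worst-case $W_1$ error of order $\log N/N$. Theorem 3.1 shows that fits have no such uniform rate. We know of no earlier determination of their worst-case bias or their limit pairs.

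**Sources of the tools:** Lemma A.2 is a form of the known duality in rational covariance extension (Byrnes et al., 2001; Georgiou and Lindquist, 2003; Ringh et al., 2016, Theorem 2.1). Writing a positive measure in terms of a bounded analytic function goes back to Carathéodory and Schur. The link between Hankel norms and $H^1$ is due to Nehari (1957). Lemma A.5 adapts the coupling proof of the blowing-up lemma by Marton (1986). The second inequality of Lemma A.7 is a theorem of Hardy and Littlewood (1932).

## 6 Conclusion

The cross-entropy optimum of the Fourier head is not a low-pass filter. Its worst-case error on a fixed statistic is a Hankel norm that does not decay with $N$. On independent samples from a fixed distribution, it nevertheless recovers the coarse distribution at any growth rate of $N$. This does not exclude overfitting at fine scales. We leave open whether the logarithm in Theorem 3.3 is needed, and whether aliasing occurs in trained networks.

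## 7 Reproducibility Statement

No claim relies on numerical computation. Appendix A proves all the results, including the known lemmata in the forms needed here.

# Appendix

## A Proofs of Theorems 3.1–3.3

### A.1 Definitions

**Definition A.1 (Flat measure).** A probability measure $\mu$ is *$N$-flat* if $\hat\mu(j)=0$ for $1\le|j|\le N$.

For $p\in\mathcal F_N$, an $N$-flat $\mu$, a probability measure $q$ and $|z|<1$, set
$$\Phi_p(z)=\sum_{j=-N}^N\hat p(j)z^{j+N},\qquad S_\mu(z)=\sum_{l>N}\hat\mu(l)z^{l-N},\qquad F(z)=\sum_{k\ge1}\big(\hat q(k)-\hat p(k)\big)z^k .$$
We call $F$ the *error function* of $(q,p)$.

The Poisson integral of $\nu$ is $U[\nu](z)=\int w_z\,d\nu$, where
$$w_z(\theta)=\frac{1-|z|^2}{|e^{i\theta}-z|^2}\le\frac2{1-|z|}.$$
Thus $U[q-p]=2\operatorname{Re}F$. Also $|\Phi_p|\le U[p]$, because $\Phi_p(e^{i\theta})=e^{iN\theta}p(\theta)$.

For a function $h$ on the disk, write
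$$I(r,h)=\int|h(re^{i\theta})|\,d\lambda,\qquad \|h\|_*=\int_0^1I(r,h)\,dr .$$

For $0<\rho<1$, let $\mu_\rho$ denote either the smooth density $w_\rho((N+1)\theta)$, or the measure $\rho\lambda_{N+1}+(1-\rho)\lambda_m$ with $m\ge2N+2$ a multiple of $N+1$. Both are $N$-flat, have more than $2N$ points of support, and satisfy
$$S_{\mu_\rho}(z)=\rho z+O(z^{N+2}).\tag{A.1}$$

### A.2 Overview of Proof

The first lemma identifies the data sets that have a given fit.

**Lemma A.2 (Optimality).** *A density $p\in\mathcal F_N$ is an $N$-fit of $q$ if and only if $q=p\mu$ for some $N$-flat $\mu$. If $\mu$ has more than $2N$ points of support, the fit is unique.*

The second factors the error. Theorems 3.1 and 3.2 follow from these two lemmata.

**Lemma A.3 (Aliasing identity).** *If $p\in\mathcal F_N$ and $\mu$ is $N$-flat, the error function of $(p\mu,p)$ is $F=S_\mu\Phi_p$. Moreover,*
$$S_\mu(z)=\frac{zf(z)}{1-z^{N+1}f(z)}$$
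*for an analytic function $f$ on the disk with $|f|\le1$.*

For Theorem 3.3, we need to compare the fits of two data sets.

**Lemma A.4 (Stability).** *Let $q=p\mu$ and $q'=p'\mu'$, with $p,p'\in\mathcal F_N$ and $\mu,\mu'$ both $N$-flat. Then, throughout the disk,*
$$2\operatorname{Re}\big[(S_\mu-S_{\mu'})(\Phi_p-\Phi_{p'})\big]\le U\big[|q-q'|\big].$$

We also need the fact that two likely events contain similar samples. Write $q_x$ for the empirical measure of $x\in\mathbb T^n$.

**Lemma A.5 (Likely events are close).** *Let $R,R'$ be probability measures and let $w\ge0$ be continuous. If Borel sets $\mathcal A,\mathcal B$ satisfy $R^n(\mathcal A),(R')^n(\mathcal B)\ge\alpha>0$, then*
$$\inf_{x\in\mathcal A,\,y\in\mathcal B}\int w\,d|q_x-q_y|\le\int w\,d|R-R'|+\sqrt{\frac2{n\alpha}}\big(\|w\|_{L^2(R)}+\|w\|_{L^2(R')}\big).$$

In the setting of Theorem 3.3, fix a shift $\tau$ with
$$N\tau=\pi+\phi,\qquad|\phi|\le\pi/3,$$
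which is a multiple of $2\pi/m$ if $m$ is finite. Such a shift exists. If $2\pi N/m\le2\pi/3$, some multiple of $2\pi N/m$ lies in $[2\pi/3,4\pi/3]$. Otherwise $2\pi N/m$ lies there itself, because $m\ge2N$. Binning commutes with this shift, so
$$\|Q_m-Q_m^\tau\|\le\|Q-Q^\tau\|\le5\,\omega_Q(1/N).\tag{A.2}$$

Combining the last two lemmata gives the main estimate.

**Lemma A.6 (One-sided bound).** *There is an absolute constant $K$ such that the following holds in the setting of Theorem 3.3. Let $0<\eta<1$ and $\delta=1-|z|\ge20/N$. Evaluating all functions at $z$, put*
$$b=U\big[|Q_m-Q_m^\tau|\big],\qquad\sigma^2=\frac{U[Q_m+Q_m^\tau]}{n\delta},\qquad Z=\operatorname{Re}F-\eta|F|-\frac{K\,U[p]}{N\delta}-b .$$
*Then $\mathbb EZ_+\le C\sigma/\eta$.*

The final lemma absorbs the term $\eta|F|$ and converts the bound to Wasserstein distance.

**Lemma A.7.** *The error function satisfies $W_1(q,p)\le8\|F\|_*$ and $\|F\|_*\le8\|\operatorname{Re}F\|_*$.*

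### A.3 Proving the Theorems Using the Lemmata

**Proof of Theorem 3.1.** Write $p=|A|^2$ and $A^*(z)=\sum_j\bar a_{N-j}z^j$, so that $\Phi_p=AA^*$. Lemmata A.2 and A.3 give
$$F=z\,(fA)\,A^*+O(z^{N+2}).\tag{A.3}$$
Let $u,v\in\mathbb C^k$ hold the first $k$ Taylor coefficients of $fA$ and $A^*$, respectively. Then
$$\int g\,d(q-p)=2\operatorname{Re}\sum_{l=1}^k\hat g(-l)\big(\hat q(l)-\hat p(l)\big)=2\operatorname{Re}\big(u^{\mathsf T}\Gamma_gv\big).$$
The vector $u$ is unchanged if $A$ is replaced by its first $k$ terms. Since $|f|\le1$, Parseval's identity gives $\|u\|^2\le\sum_{j<k}|a_j|^2$. Also $\|v\|^2=\sum_{j>N-k}|a_j|^2$. These index ranges are disjoint because $N\ge2k-1$. Hence $2\|u\|\|v\|\le1$, which proves the upper bound.

For the lower bound, choose unit vectors with $u^{\mathsf T}\Gamma_gv=\|\Gamma_g\|_{\rm op}$, and put
$$A(z)=2^{-1/2}\sum_{j<k}\big(u_jz^j+\bar v_jz^{N-j}\big),\qquad p=|A|^2,\qquad q=p\mu_\rho .$$
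By Lemma A.2, $p$ is the unique fit of $q$. By (A.1), the computation above gives $\int g\,d(q-p)=\rho\|\Gamma_g\|_{\rm op}$. Let $\rho\to1$.

Finally, for $g=\cos(k\theta+\beta)$, the matrix $\Gamma_g$ is antidiagonal with entries of modulus $1/2$. This gives the claim about $\hat q(k)-\hat p(k)$. ∎

**Proof of Claim 1 of Theorem 3.2.** *Necessity.* Let $f_\ell$ be the function from Lemma A.3 for $(q_\ell,p_\ell)$. We have $|f_\ell|\le1$, and $\Phi_{p_\ell}$ has $H^1$ norm 1. Along a subsequence, they converge locally uniformly to $f$ and $\Phi$, with $|f|\le1$ and $\Phi\in H^1$. The error functions then converge to $zf\Phi$. Thus $G=2zf\Phi$ lies in $H^1_0$, and comparing Fourier coefficients gives $Q-P=(\operatorname{Re}G)\lambda$.

It remains to show that $2|\Phi|\lambda\le P$. Let $w\ge0$ and $u$ be trigonometric polynomials of degree at most $d$, with $\|u\|_\infty<1$. For $N=N_\ell$ we have
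$$1+2\operatorname{Re}\sum_{j\ge1}\big(ue^{iN\theta}\big)^j\ge0 .$$
Multiply by $wp_\ell$ and integrate. The $j$th term has all its frequencies at least $j(N-d)-N-d$, which is positive when $j\ge2$ and $N>3d$. Hence
$$\int wp_\ell\,d\lambda+2\operatorname{Re}\int wu\,\Phi_{p_\ell}\,d\lambda\ge0 .$$
Only a fixed finite set of Fourier coefficients is involved, so in the limit
$$\int w\,dP\ge-2\operatorname{Re}\int wu\Phi\,d\lambda .$$
Using slightly shrunken Fejér means, let $u$ tend boundedly and almost everywhere to $-\bar\Phi/|\Phi|$, taken as zero where $\Phi=0$. This gives $\int w\,dP\ge2\int w|\Phi|\,d\lambda$. Such $w$ are dense in the nonnegative continuous functions, so $2|\Phi|\lambda\le P$.

*Sufficiency.* Let $d=\lfloor N/2\rfloor$, and let $P_d,G_d$ be the Fejér means of $P,G$ of degree $d$. Then $|G_d|\le P_d$, so
$$p=P_d+\operatorname{Re}\big(e^{-i(N+1)\theta}G_d\big)$$
is nonnegative. The frequencies of the second summand have absolute values in $[N+1-d,N]$, and $N+1-d>d$. Therefore $p\in\mathcal F_N$, and for $1\le k\le d$,
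$$\hat p(k)=\hat P_d(k),\qquad\hat p(k-1-N)=\tfrac12\hat G_d(k).$$
Put $q=p\mu_\rho$, which has fit $p$. Lemma A.3 and (A.1) give $\hat q(k)-\hat p(k)=\frac\rho2\hat G_d(k)$ for $1\le k\le d$. As $N\to\infty$ and $\rho\to1$, we obtain $p\to P$ and $q\to Q$. ∎

**Proof of Claim 2 of Theorem 3.2.** The first sentence follows directly from Claim 1. For the second, rotate so that $J=(-\alpha,\alpha)$, and set
$$G_0(z)=\frac z{1-2z\cos\alpha+z^2},\qquad H(z)=\frac{1-2z\cos\alpha+z^2}{(1-z)^2}=1+\frac{2(1-\cos\alpha)z}{(1-z)^2}.$$
On the disk, $z/(1-z)^2$ omits $(-\infty,-1/4]$. So $H$ omits $(-\infty,0]$, and its principal powers are analytic.

For $0<\varepsilon<1/2$, the singularities of $G_0H^\varepsilon$ have order $1-\varepsilon$ at $e^{\pm i\alpha}$ and order $2\varepsilon$ at $1$. This function therefore lies in $H^1_0$. Let $G$ be its positive multiple with $L^1$ norm 1.

On the circle,
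$$G_0=\frac1{2(\cos\theta-\cos\alpha)},\qquad H=\frac{\cos\theta-\cos\alpha}{\cos\theta-1}.$$
Hence $\operatorname{Re}G=-|G|$ off $J$, and $\operatorname{Re}G=|G|\cos\pi\varepsilon$ on $J$. Take $P=|G|\lambda$ and $Q=(|G|+\operatorname{Re}G)\lambda$. Then $Q(J)=1$ and $P(J)=1/(1+\cos\pi\varepsilon)$. Let $\varepsilon\to0$. ∎

**Proof of Claim 1 of Theorem 3.3.** Since $\operatorname{Re}F$ has mean zero on each circle $|z|=r$, we have $I(r,\operatorname{Re}F)=2I(r,(\operatorname{Re}F)_+)$. For $\delta=1-r\ge20/N$, average Lemma A.6 over that circle. The mean of $U[\nu]$ is $\nu(\mathbb T)$, so the mean of $\sigma$ is at most $\sqrt{2/(n\delta)}$. Using (A.2),
$$\mathbb EI(r,\operatorname{Re}F)\le2\eta\,\mathbb EI(r,F)+\frac{2K}{N\delta}+10\,\omega_Q(1/N)+\frac C{\eta\sqrt{n\delta}} .$$
For $\delta<20/N$, use the bound $I(r,\operatorname{Re}F)\le\frac12\|q-p\|\le1$, which holds for all $r$. Taking $\eta=1/32$ and integrating in $r$ gives
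$$\mathbb E\|\operatorname{Re}F\|_*\le\frac1{16}\mathbb E\|F\|_*+C\Big(\frac1{\sqrt n}+\frac{\log2N}N+\omega_Q(1/N)\Big).$$
By Lemma A.7, the first term on the right is at most half of the left side, which is finite. We absorb it, and the same lemma then gives the claimed bound for $\mathbb EW_1(q,p)$.

Finally, $W_1(Q_m,Q)\le\pi/m$. Also $\mathbb EW_1(q,Q_m)\le\pi/\sqrt n$, by integrating the standard deviation of the empirical distribution function. ∎

**Proof of Claim 2 of Theorem 3.3.** Write $Q=Q_a+Q_s$ for the decomposition into absolutely continuous and singular parts. Fix $z$, and let $\delta=1-|z|$. We have $\|Q_a-Q_a^\tau\|\to0$, while $(Q_s)_m$ and $(Q_s)_m^\tau$ tend weakly to $Q_s$. Therefore $\limsup b\le2U[Q_s](z)$.

Both $|F(z)|$ and $U[p](z)$ are at most $2/\delta$. Applying Lemma A.6 and then letting $\eta\to0$ gives
$$\mathbb E\big(\operatorname{Re}F(z)-2U[Q_s](z)\big)_+\to0 .$$
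Place all the samples on one probability space. Every subsequence has a further subsequence along which, almost surely, $q\to Q$ and these positive parts tend to zero at all rational $z$.

Fix such an outcome, and let $P$ be any weak limit point of the fits. Then $(Q,P)$ is a limit pair, and
$$U[Q-P]\le4U[Q_s]$$
throughout the disk, by continuity.

Fatou's theorem says that the radial limits of $U[\nu]$ equal the density of the absolutely continuous part of $\nu$ almost everywhere. By Theorem 3.2, $Q-P$ is absolutely continuous, so its density is nonpositive. Its total mass is zero, so $P=Q$. Thus $W_1(p,Q)\to0$ in probability, and also in mean because $W_1\le\pi$. ∎

**Proof of Corollary 3.4.** Uniform noise of width $h$ moves $Q$ by at most $h$ in $W_1$, and the resulting law has $\omega(1/N)\le2/(Nh)$. Apply Theorem 3.3 with $h=N^{-1/2}$.

For the certificate, write $f=\sum_jf_jz^j$. By (A.3),
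$$\hat q(k)-\hat p(k)=\sum_{j<k}f_{k-1-j}\,\hat p(j-N).$$
Now use Cauchy–Schwarz and $\sum_j|f_j|^2\le1$. ∎

### A.4 Proving the Lemmata

**Proof of Lemma A.2.** Suppose $q=p\mu$ with $\mu$ flat. Then $\int\log p\,dq$ is finite, and each $r\in\mathcal F_N$ has $\int r\,d\mu=1$. Hence
$$\int\log\frac rp\,dq\le\int\Big(\frac rp-1\Big)dq=-\int_{\{p=0\}}r\,d\mu\le0 .$$
So $p$ is a fit. Equality forces $r=p$ on the support of $\mu$. Uniqueness follows because a nonzero trigonometric polynomial of degree at most $N$ has at most $2N$ zeros.

Conversely, let $p$ be a fit. Then $\int\log p\,dq\ge0$, so $p>0$ almost everywhere for $q$. For $r\in\mathcal F_N$ and $0<t\le1/2$, the function
$$t^{-1}\log\big(1+t(r/p-1)\big)$$
has nonpositive $q$-integral, by optimality. It is at least $-2\log2$, and it increases to $r/p-1$ as $t\downarrow0$. By monotone convergence, $\mu_0=q/p$ satisfies $\int r\,d\mu_0\le1$.

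The functional $r\mapsto\int r\,d(\lambda-\mu_0)$ is therefore nonnegative on nonnegative trigonometric polynomials of degree at most $N$. By the Carathéodory–Toeplitz theorem, every such functional is integration against a positive measure $\nu$. Since $\int p\,d\nu=1-1=0$, we have $p\nu=0$. The measure $\mu=\mu_0+\nu$ is then $N$-flat, and $q=p\mu$. ∎

**Proof of Lemma A.3.** For $k\ge1$,
$$\widehat{p\mu}(k)=\sum_{|j|\le N}\hat p(j)\hat\mu(k-j).$$
Here $k-j>-N$, so only $k-j=0$ and $k-j>N$ contribute. The first case gives $\hat p(k)$. The second gives the coefficient of $z^k$ in $S_\mu\Phi_p$.

Next put $s=z^NS_\mu$. We have $1+2\operatorname{Re}s=U[\mu]>0$, which is equivalent to $|s|<|1+s|$. The function $s/(1+s)$ vanishes to order at least $N+1$ at zero. By the Schwarz lemma it equals $z^{N+1}f$ with $|f|\le1$. Solving for $s$ gives the formula. ∎

**Proof of Lemma A.4.** Lemma A.3 gives $U[p\mu]=U[p]+2\operatorname{Re}(S_\mu\Phi_p)$, and likewise for $p\mu'$, $p'\mu$ and $p'\mu'$. The left side of the claim is therefore $U[(p-p')(\mu-\mu')]$.

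Let $h,h'$ be the densities of $\mu,\mu'$ with respect to $\mu+\mu'$. Then
$$ph'+p'h\ge2\sqrt{ph\cdot p'h'}\ge2\min(ph,p'h').$$
It follows that $(p-p')(h-h')\le|ph-p'h'|$. Integrate this against $w_z\,d(\mu+\mu')$. ∎

**Proof of Lemma A.5.** The function $d(x,y)=\int w\,d|q_x-q_y|$ is a lower semicontinuous pseudometric. By inner regularity we may assume that $\mathcal A$ and $\mathcal B$ are compact, so the distances to them are measurable.

Let $X\sim R^n$ and $D(X)=d(X,\mathcal A)$. Let $X^{(j)}$ be $X$ with its $j$th coordinate replaced by an independent copy $X_j'$. This replacement changes $D$ by at most $(w(X_j)+w(X'_j))/n$. The Efron–Stein inequality gives
$$\operatorname{Var}D\le\frac12\sum_j\mathbb E\big(D(X)-D(X^{(j)})\big)^2\le\frac2n\int w^2dR .$$
Since $D=0$ on $\mathcal A$, we also have $\alpha(\mathbb ED)^2\le\operatorname{Var}D$. The same argument applies to $d(Y,\mathcal B)$ for $Y\sim(R')^n$.

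Couple the pairs $(X_j,Y_j)$ maximally and independently. Then
$$\mathbb E\,d(X,Y)\le\mathbb E\big[(w(X_1)+w(Y_1))\mathbf 1_{X_1\ne Y_1}\big]=\int w\,d|R-R'|.$$
Take expectations in $d(\mathcal A,\mathcal B)\le d(X,\mathcal A)+d(X,Y)+d(Y,\mathcal B)$. ∎

**Proof of Lemma A.6.** For a sample $x$, write $p_x$, $S_x$, $\Phi_x$ and $F_x=S_x\Phi_x$ for the objects supplied by Lemmata A.2 and A.3.

*Step 1: compare one sample with a shift of another.* Rotating the data, the fit and the flat measure of a sample $y$ by $\tau$ replaces $S_y(z)$ and $\Phi_y(z)$ by
$$-e^{-i\phi}S_y(z')\quad\text{and}\quad-e^{i\phi}\Phi_y(z'),\qquad\text{where }z'=e^{-i\tau}z .$$
Here $|z'-z|\le4\pi/(3N)\le\delta/4$.

On the disk of radius $\delta/2$ about $z$, Lemma A.3 gives $|S_y|\le(1-e^{-10})^{-1}\le2$. On the same disk, Harnack's inequality gives $|\Phi_y|\le3U[p_y](z)$. Cauchy's estimate now yields
$$|S_y(z')-S_y(z)|\le\frac C{N\delta},\qquad|\Phi_y(z')-\Phi_y(z)|\le\frac{C\,U[p_y](z)}{N\delta}.$$
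Apply Lemma A.4 to $q_x$ and $q_y^\tau$, and use these bounds to replace $z'$ by $z$. From now on, all functions are evaluated at $z$. For an absolute constant $K$, we obtain
$$U\big[|q_x-q_y^\tau|\big]\ge2\operatorname{Re}(F_x+F_y)+2B(x,y)-\frac{2K}{N\delta}U[p_x+p_y],\tag{A.4}$$
where
$$B(x,y)=\operatorname{Re}\big(e^{i\phi}S_x\Phi_y+e^{-i\phi}S_y\Phi_x\big).$$
If $n=\infty$, take both data sets to be $Q_m$, with the same fit. Then $B=2\cos\phi\operatorname{Re}F$, and (A.4) gives $Z\le0$. So assume that $n$ is finite.

*Step 2: find two events on which $B\ge0$.* Fix $t>0$, and suppose that $\mathcal E=\{Z>t\}$ has positive probability. On $\mathcal E$ we have $\operatorname{Re}F_x>\eta|F_x|$. In particular, $\Phi_x$ and $S_x=F_x/\Phi_x$ are nonzero and measurable there.

Partition $\mathcal E$ into at most $C\eta^{-2}$ cells, on each of which $\arg S_x$ and $\arg\Phi_x$ stay in arcs of length $\eta/4$. Let $\mathcal C$ be the most probable cell. Let $\psi$ be the argument of $F_x$ at some point of $\mathcal C$, so that $\cos\psi>\eta$.

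For $x,y\in\mathcal C$, put $a=|S_x\Phi_y|$ and $a'=|S_y\Phi_x|$. Both products have arguments within $\eta/2$ of $\psi$. Since $\cos\phi\ge1/2$,
$$\begin{aligned}
B(x,y)&\ge a\cos(\psi+\phi)+a'\cos(\psi-\phi)-\tfrac\eta2(a+a')\\
&=(a+a')\big(\cos\psi\cos\phi-\tfrac\eta2\big)-(a-a')\sin\psi\sin\phi\\
&\ge-(a-a')\sin\psi\sin\phi .
\end{aligned}$$
The sign of $a-a'$ is the sign of $|S_x/\Phi_x|-|S_y/\Phi_y|$. Consider the subsets of $\mathcal C$ on which $|S/\Phi|$ is at most, and at least, its conditional median. Each has probability at least $c\eta^2\Pr(\mathcal E)$. Name them $\mathcal A$ and $\mathcal B$, in the order that makes the last line nonnegative for all $x\in\mathcal A$ and $y\in\mathcal B$.

*Step 3: apply concentration.* By (A.4) and the definition of $\mathcal E$,
$$U\big[|q_x-q_y^\tau|\big]\ge4(b+t)\qquad\text{for all }x\in\mathcal A,\ y\in\mathcal B .$$
Apply Lemma A.5 with $w=w_z$, $R=Q_m$ and $R'=Q_m^\tau$, to the set $\mathcal A$ and the rotation of $\mathcal B$ by $\tau$. Since $w_z^2\le2w_z/\delta$, it gives
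$$4(b+t)\le b+\frac{C\sigma}{\eta\sqrt{\Pr(\mathcal E)}} .$$
Hence $\Pr(Z>t)\le\min\{1,\,C\sigma^2/(\eta t)^2\}$. Integrating over $t>0$ proves the lemma. ∎

**Proof of Lemma A.7.** Let $g$ be smooth with $|g'|\le1$. Expanding in Fourier series and using $1/k=\int_0^1r^{k-1}dr$ gives
$$\int g\,d(q-p)=2\operatorname{Re}\Big(i\int_0^1\!\!\int g'(\theta)F(re^{i\theta})\,d\lambda\,\frac{dr}r\Big).$$
The function $I(r,F)/r=I(r,F/z)$ is nondecreasing, because $F/z$ is analytic. Therefore
$$W_1(q,p)\le2\int_0^1I(r,F)\frac{dr}r\le4\int_{1/2}^1I(r,F)\frac{dr}r\le8\|F\|_* .$$

For the second inequality, let $s=(1+r)/2$. Differentiating the Schwarz integral formula gives, for $|z|=r$,
$$F'(z)=\int\frac{2se^{i\theta}}{(se^{i\theta}-z)^2}\operatorname{Re}F(se^{i\theta})\,d\lambda .$$
Averaging the absolute value over $|z|=r$,
$$I(r,F')\le\frac{2s}{s^2-r^2}\,I(s,\operatorname{Re}F)\le\frac4{1-r}\,I(s,\operatorname{Re}F).$$
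Since $F(0)=0$, we conclude that
$$\|F\|_*\le\int_0^1(1-r)\,I(r,F')\,dr\le8\|\operatorname{Re}F\|_* .$$
∎
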